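# On the Uncomputability of Mismatched Oblivious Relaying

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the information bottleneck channel under the two forms of mismatch introduced by Dikshtein, Weinberger and Shamai, who gave achievable rates and asked for converse bounds. We prove that in both settings no algorithm can approximate the capacity from a description of the channel. All channels are memoryless, and their finite alphabets are part of the input.

In the first setting the decoder has a fixed metric, the relay mapping is optimized, and the sender may use any random code whose transmitted word has a permutation-invariant law. This capacity cannot be approximated to within any given number of bits. In the second setting the channel codebook is i.i.d., the decoder is optimal, and the relay selects the nearest word in an optimized compression codebook. This capacity cannot be computed to a prescribed precision, even for integer-valued outputs and the squared-error metric. Thus neither capacity has a general single-letter formula that an algorithm can evaluate. We also determine the second capacity exactly when the backhaul rate is at least the logarithm of the reproduction alphabet size.

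## I. Introduction

An oblivious relay observes the output of a discrete memoryless channel and describes it to a decoder over a link of $B$ bits per symbol, without knowing the sender's codebook. If the relay and the decoder are otherwise unconstrained, the capacity is the information bottleneck (IB) function [2]: the maximum of $I(X;Z)$ over Markov chains $X-Y-Z$ with $I(Y;Z)\le B$.

Dikshtein, Weinberger and Shamai [1] asked what happens when one of the two nodes must use a fixed metric. For a mismatched decoder they found the rate of a standard random ensemble and gave an algorithm for evaluating it. For a mismatched relay they found a lower bound. They left open the question of converse bounds, which must hold for all codes and not just one ensemble.

We show that no computable converse can be tight for every channel, in either setting. Each proof has an obstacle specific to relaying.

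- With a mismatched decoder, the relay can repair the mismatch. A noiseless binary channel with a reversed metric has mismatch capacity zero, but a relay that flips every bit restores a rate of one. We construct a channel on which an oblivious relay can make repairs only if the sender gives up more rate than they could gain.
- With a mismatched relay, the compression codebook is arbitrary and the decoder extracts everything the index contains. Our converse uses only the convexity of the relay's cells. We show that, on a suitable channel, any partition into convex cells obeys essentially the same estimation bound as a family of linear measurements.

Both proofs reduce from the problem of packing subspaces subject to orthogonality constraints. This problem is undecidable by the strengthening of $\mathrm{MIP}^*=\mathrm{RE}$ [3] due to Bowen, Chapman and Vidick [4].

Sec. II treats the mismatched decoder. Sec. III treats the mismatched relay, including its exact capacity for a large backhaul rate. Sec. IV concludes, and the proofs are in the appendices.

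*Related Work:* Mismatched decoding is surveyed in [5]. It includes zero-error capacity as a special case [6], and single-letter upper bounds appear in [7], [8]. For the oblivious relay with a mismatched decoder, error exponents were derived in [9], and an algorithm for the random-coding rate was given in [10]. Mismatched compression under an additive distortion criterion goes back to Lapidoth [11], who proved a multi-letter characterization. Structured ensembles for that problem are studied in [12], and a single-letter expression is proposed in [13].

Uncomputability of capacity is known for channels with memory [14] and, recently, for several networks without mismatch; see [15] and its references. The closest work in method is that of Wydaeghe [15], who encodes orthogonal subspaces from $\mathrm{MIP}^*=\mathrm{RE}$ in Gaussian networks with many nodes. Here there is one relay and no direct link, and the problem without mismatch has a single-letter solution.

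Our passage from games to subspace packings follows [16], and the encoding of graph edges by alternating forms follows [17]. Lemma 6 is of the kind studied in [18]. The comparison of convex cells with linear measurements is similar in spirit to [19].

## II. The IB Channel with a Mismatched Decoder

### A. Setting and Main Result

An instance consists of finite sets $\mathcal X,\mathcal Y,\mathcal Z$, a channel $P_{Y|X}$, a metric $V(z|x)$ and a backhaul rate $B$. A scheme of length $n$ and rate $R$ has three parts:

- A random codebook $\mathsf C=\{x^n(m)\}$ with $2^{nR}$ words, known to the sender and the decoder and independent of the uniform message $M$. The law of the transmitted word $X^n$ must be invariant under permutations of its coordinates.
- A relay mapping $y^n\mapsto z^n$ with at most $2^{nB}$ values. It may depend on the law of $\mathsf C$, but not on its realization.
- The decoder $\hat m=\arg\max_m\prod_iV(z_i|x_i(m))$, with ties counted as errors.

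The invariance condition expresses obliviousness. It admits the i.i.d. and constant-composition ensembles used in [1]. It also admits any deterministic code followed by a uniformly random interleaver hidden from the relay.

**Definition 1.** The capacity $C_{\rm dec}(B)$ is the supremum of the rates for which such schemes have vanishing average error probability.

**Theorem 1.** *Given a Turing machine $\mathfrak T$ and an integer $t\ge1$, one can compute a rational channel, a positive rational metric, and integers $B$ and $r$ such that*
$$C_{\rm dec}(B)\ge r+t\quad\text{if }\mathfrak T\text{ halts},\qquad C_{\rm dec}(B)\le r\quad\text{otherwise}.$$

*Proof:* The instance is built below. Achievability is proved in App. C and the converse in App. D. ∎

### B. Subspace Packings

Call a subspace *elementary* if it has a basis of $\{0,\pm1\}$-vectors with disjoint supports. Suppose each vertex $\sigma$ of a graph is assigned a subspace $E_\sigma\subseteq\mathbb R^n$ with orthogonal projection $P_\sigma$. The *overlap* of this family is
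$$e=\sum_{\sigma\sim\tau}\|P_\sigma P_\tau\|_F^2,$$
summed over ordered pairs of adjacent vertices. It vanishes exactly when adjacent subspaces are orthogonal.

**Lemma 2.** *From $\mathfrak T$ one can compute a graph $G$ on vertices $1,\dots,D$ and an integer $Q\ge1$ with the following properties.*

*(a) If $\mathfrak T$ halts, then for some $n_0$ there are elementary subspaces of $\mathbb R^{n_0}$ with $e=0$ and $\sum_\sigma\dim E_\sigma=Qn_0$.*

*(b) Otherwise, every family of subspaces of any $\mathbb R^n$ satisfies*
$$\sum_\sigma\dim E_\sigma\le(Q-\tfrac14)n+6De .$$

*Proof:* See App. A. ∎

The dimension $n_0$ has no computable bound, so our channels cannot depend on it. It enters only through the blocklength.

### C. The Construction

List the edges of $G$ as $\sigma_j<\tau_j$ for $1\le j\le J$. Fix a large integer $N$, and put
$$\mathcal A=\{-N,\dots,N\}^D,\qquad K=|\mathcal A|,\qquad \ell=\log(2N+1),\qquad \Lambda=9N^2+1 .$$
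For $a,v\in\mathcal A$ define
$$\Phi(a,v)=\sum_{j=1}^J\Lambda^j(a_{\sigma_j}v_{\tau_j}-a_{\tau_j}v_{\sigma_j}),\qquad d(a,v)=\mathbf 1\{a\ne v\}+\Phi(a,v).$$
Extend both functions additively to sequences. The form $\Phi$ is antisymmetric, and $d(a,a)=0$.

Choose a rational $\delta\in(0,\frac12)$ with $h_2(\delta)+\delta\log K\le\frac12$, where $h_2$ is the binary entropy. Set
$$\rho=\frac{\delta}{6\max|d|},\qquad \eta=\frac{\rho}{4K},\qquad k=\Big\lceil\frac{4K^2}{\eta^2}\Big\rceil,\qquad R_0=(1-\eta+\eta K)k .$$

An input letter is a pair $(a,u)$, where $a\in\mathcal A$ and $u:\mathcal A\to\{0,1\}^k$ is a table. With probability $1-\eta$ the output is the *short* letter $(a,u(a))$. Otherwise it is the *long* letter $u$. Take $\mathcal Z=\mathcal Y$ and $B=Kk+1\ge\log(|\mathcal Z|+1)$.

A short letter $(v,f)$ *hits* $(a,u)$ if $f=u(v)$. A long letter hits $(a,u)$ if it equals $u$. The metric is
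$$\log V(z|a,u)=\mathbf 1\{z\text{ hits }(a,u)\}-\begin{cases}d(a,v),&z=(v,f)\text{ short},\\0,&z\text{ long}.\end{cases}$$

We will show, with $c$ the absolute constant of Lemma 6, that
$$C_{\rm dec}(B)\ge R_0+Q\ell-1\qquad\text{if }\mathfrak T\text{ halts},\tag{1}$$
$$C_{\rm dec}(B)\le R_0+(Q-\tfrac14)\ell+4cJ+\tfrac12\qquad\text{otherwise}.\tag{2}$$
Theorem 1 follows by taking $N$ so large that the two bounds differ by at least $t+1$.

*Remark 1.* The table is what restrains the relay. To replace $a$ by another label $v$ and still hit, the relay must guess $u(v)$. The sender could make this possible by correlating the entries, but would then lose rate on the long outputs.

## III. The IB Channel with a Mismatched Relay

### A. Setting and Main Results

An instance now has a real-valued compression metric $d_0(y,z)$ in place of $V$. A scheme has three parts:

- A channel codebook with i.i.d. entries of law $P_X$, unknown to the relay.
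- An arbitrary relay codebook of at most $2^{nB}$ words $z^n(w)\in\mathcal Z^n$. The relay sends the smallest index $W$ that minimizes $\sum_id_0(Y_i,z_i(w))$.
- An arbitrary decoder that knows both codebooks.

**Definition 2.** The capacity $C_{\rm rel}(B)$ is the supremum, over $P_X$, of the rates achievable with vanishing average error probability.

It has the multi-letter form
$$C_{\rm rel}(B)=\sup_n\ \max_{P_X,\ \text{relay codebook}}\ \frac1nI(X^n;W),\qquad X^n\sim P_X^n .\tag{3}$$
The upper bound is Fano's inequality. For the lower bound, a lexicographically ordered power of a relay codebook acts separately on each block. It therefore creates a memoryless channel from $X^n$ to $W$.

**Theorem 3.** *Given a Turing machine $\mathfrak T$, one can compute a finite list of instances, each with rational numbers $r$ and $\gamma>0$, as follows. Each instance has a rational channel, an integer $B$, alphabets $\mathcal Y$ and $\mathcal Z$ that are intervals of integers, and the metric $d_0(y,z)=(y-z)^2$.*

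- *If $\mathfrak T$ halts, then $C_{\rm rel}(B)\ge r+\gamma$ for at least one instance.*
- *Otherwise $C_{\rm rel}(B)\le r$ for every instance, even if the relay codewords may have arbitrary real entries.*

*Proof:* The instances are built below. Achievability is proved in App. F and the converse in App. H. ∎

**Corollary 4.** *For each of $C_{\rm dec}$ and $C_{\rm rel}$, there is no algorithm that, on every rational instance, lists upper bounds whose infimum is the capacity. In particular, neither capacity has a general formula that an algorithm can evaluate to arbitrary precision.*

*Proof:* In Theorem 1, the machine fails to halt exactly when some listed bound is below $r+t$. In Theorem 3, it fails to halt exactly when every instance has a listed bound below its $r+\gamma$. In either case the non-halting machines could be enumerated, which is impossible. ∎

In Theorem 1 the backhaul can carry the entire channel output. Theorem 3, by contrast, needs $B<\log|\mathcal Z|$, as the next result shows. Call $\varphi:\mathcal Y\to\mathcal Z$ an *offset quantizer* if there is $o:\mathcal Z\to\mathbb R$ such that $\varphi(y)$ is the unique minimizer of $d_0(y,z)+o(z)$ for every $y$.

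**Theorem 5.** *For every instance,*
$$C_{\rm rel}(B)\le\max_{P_X}\ \max_{\text{offset quantizers }\varphi}I(X;\varphi(Y)),$$
*with equality when $B\ge\log|\mathcal Z|$.*

*Proof:* See App. E. ∎

### B. The Construction

We keep $G,D,Q$ from Lemma 2 and define all other symbols afresh. Put
$$\epsilon=\frac1{4000D^4},\qquad h=\frac4\epsilon,\qquad k=\frac{16}{\epsilon^3},\qquad K=kD,\qquad\theta=\frac1{2D}.$$
Let $\Gamma$ be the adjacency matrix of $k$ disjoint copies of $G$, and let $\Theta=I-\theta\Gamma$. Then $\|\theta\Gamma\|\le\frac12$.

There is one instance for each vector $(m_\sigma)\in\{2,\dots,h+2\}^D$ satisfying
$$\sum_\sigma m_\sigma\le h(D-Q)+2D.\tag{4}$$
Such a vector exists only if $Q\le D$. When vertex $j\in\{1,\dots,K\}$ is a copy of $\sigma$, write $m_j=m_\sigma$.

Three further parameters are chosen in order: a large power of two $s$, a large integer $u$, and a small rational $\kappa>0$. Every requirement placed on them below is computable from the parameters chosen earlier.

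Choose primes $p_j\in(2^js^{m_j},2^{j+1}s^{m_j})$. They are distinct for large $s$. Let
$$M=\prod_jp_j,\qquad N=M^u,\qquad[N]=\{0,\dots,N-1\},$$
and identify $\mathbb Z_M$ with $\prod_j\mathbb Z_{p_j}$. For an integer $y$, define $f(y)\in\mathbb R^K$ by letting $sf_j(y)$ be the residue of $y$ modulo $p_j$ in $(-p_j/2,p_j/2)$.

Let $\Xi\sim\mathcal N(0,\Theta^{-1})$. Round $s\Xi$ to the nearest integer vector, and let $\nu$ be the law of its residue in $\mathbb Z_M$. For large $s$, truncation and rational approximation give a rational law $\tilde\nu$ with these properties:

- It is symmetric under negation, and $\tilde\nu\le\frac54\nu$.
- On its support, $\|f\|_\infty\le\log s$.
- The covariance of $f$ under it is within $\epsilon/3$ of $\Theta^{-1}$ in operator norm.

Under $\tilde\nu$ we have $\mathbb Ef=0$ and $v:=\mathbb E\|f\|^2\le3K$. Extend $\nu$ and $\tilde\nu$ to laws $\mu$ and $\tilde\mu$ on $[N]$ that are uniform within each residue class modulo $M$.

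The input is $X=(J,S)\in\{1,\dots,K\}\times\{\pm1\}$. The output is the integer $Y=TN+Y^\circ$, generated as follows, with $\lambda=\epsilon/3$ and $\kappa\log s\le\frac12$:

- With probability $\lambda$, $T=J$ and $Y^\circ\sim\tilde\mu$.
- With probability $1-\lambda$, $T=0$ and $Y^\circ$ has law $\tilde\mu(y)(1+\kappa Sf_J(y))$.

Finally, set
$$\mathcal Z=\{0,\dots,17hK^3M^2N\},\qquad B=\lfloor u(K-kQ+\epsilon K)\log s\rfloor .$$

We measure capacity in nats for the next two bounds. If $\mathfrak T$ halts, then some instance satisfies
$$C_{\rm rel}(B)\ge\lambda\ln K+\frac{\kappa^2}{2K}(v-kQ-2\epsilon K).\tag{5}$$
Otherwise every instance satisfies
$$C_{\rm rel}(B)\le\lambda\ln K+\frac{\kappa^2}{2K}(v-kQ-6\epsilon K)+O(\kappa^3),\tag{6}$$
with a computable implied constant. Theorem 3 follows by taking $\kappa$ small and choosing $r$ and $r+\gamma$ between the two bounds, expressed in bits.

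*Remark 2.* Occasionally revealing $J$ forces its law to be nearly uniform. The weak signal $S$ then measures how well the relay's index estimates the vector $f$. In the halting case, one integer matrix takes different linear measurements modulo the different primes.

## IV. Summary and Outlook

We showed that both capacities of mismatched oblivious relaying are uncomputable over the class of finite memoryless channels. For the mismatched relay, this already holds for the Euclidean nearest-neighbor rule on a scalar output. Tight computable converses can therefore exist only for restricted classes, such as the large-backhaul regime of Theorem 5.

Our alphabets grow with the Turing machine, and we do not exhibit a single channel whose capacity is a noncomputable number. The results also do not cover fixed small alphabets or the Gaussian fading model of [1]. The gap in Theorem 3 is small, and we do not know whether $C_{\rm rel}$ can be approximated to within one bit.

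## Appendix A: Notation and Proof of Lemma 2

We write $\log$ for the base-two logarithm. Information is measured in bits, except in (5), (6) and Apps. F–H, where it is measured in nats. The backhaul rate $B$ is always in bits. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. Integer upper bounds on absolute constants are built into the algorithms.

A game has finitely many questions, a law on pairs of questions, finitely many binary-string answers to each question, and a list of rejected answer pairs for each pair of questions. A strategy assigns to each question $x$ a projective measurement $\{P_{x,a}\}_a$ on a common space $\mathbb C^n$. It answers $(x,y)$ by $(a,b)$ with probability $\operatorname{tr}(P_{x,a}P_{y,b})/n$.

By [4, Thm. 1.1], one can compute from $\mathfrak T$ a game with the following properties. If $\mathfrak T$ does not halt, every strategy is rejected with probability at least $\frac12$. If $\mathfrak T$ halts, some strategy is never rejected and has the form
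$$P_{x,a}=\prod_i\tfrac12\big(I+(-1)^{a_i}U_{x,i}\big),$$
where for each $x$ the $U_{x,i}$ are commuting signed permutation matrices with square $I$.

Let $Q$ be the number of questions. The vertices of $G$ are the pairs $(x,a)$, omitting those for which $(x,x)$ can be asked and $(a,a)$ is then rejected. Join two distinct vertices if they share a question, or if their questions can be asked together and their answers are then rejected. If no vertex remains, the machine does not halt, and we instead output a single vertex and $Q=2$.

(a) Take the ranges of the projections in the perfect strategy. Omitted vertices have zero projection, adjacent ranges are orthogonal, and the dimensions sum to $Qn_0$.

Each $U_{x,i}$ acts on the range of $P_{x,a}$ as a fixed sign. On each orbit of the underlying permutations, a vector in this range is therefore determined by one entry and has entries of equal modulus. Its restriction to that orbit also lies in the range. Hence the range is elementary.

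(b) For each question $x$, let the columns of $F_x$ be orthonormal bases of the spaces $E_{x,a}$, and let $d_x$ be the number of columns. The quantities $e_x=\|F_x^{\mathsf T}F_x-I\|_F^2$ sum to at most $e$. Since $F_x$ has rank at most $n$, we have $d_x-n\le e_x$. Delete at most $e$ columns in total so that every $d_x\le n$. This does not increase any overlap.

Polar decomposition now gives a matrix $O_x$ with orthonormal columns and $\|O_x-F_x\|_F^2\le e$. Its groups of columns define mutually orthogonal projections. Complete them to a measurement by assigning the remaining $n-d_x$ dimensions to an arbitrary answer.

For a pair $(x,y)$ that can be asked, the blocks of $F_x^{\mathsf T}F_y$ indexed by rejected answers have total Frobenius norm at most $\sqrt e$. Since $\|F_y\|\le\sqrt D$, the same blocks of $O_x^{\mathsf T}O_y$ have total norm at most $(2+\sqrt D)\sqrt e\le 3\sqrt{De}$. The bound on the rejection probability gives
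$$\frac n2\le9De+2\Big(Qn-\sum_xd_x\Big).$$
Rearranging and restoring the deleted columns proves (b). ∎

## Appendix B: Codes for the Antisymmetric Metric

**Lemma 6.** *There is an absolute constant $c$ with the following property. Let $\mathcal S,\mathcal T\subset\mathbb Z^m$ be finite, with $|\langle s,t\rangle|\le m$ for all $s\in\mathcal S$ and $t\in\mathcal T$. Then each set can be partitioned into at most $2^{cm}$ classes so that $\langle s-s',t-t'\rangle=0$ whenever $s,s'$ share a class and $t,t'$ share a class.*

*Proof:* We first show that
$$\text{if all sublattices of a lattice }L\subset\mathbb R^m\text{ have determinant}\ge1,\text{ then every ball of radius }\sqrt m\text{ contains }2^{O(m)}\text{ points of }L.\tag{7}$$
Write $\vartheta(L)=\sum_{y\in L}e^{-\pi\|y\|^2}$.

Suppose first that $L$ also has determinant one, that is, $L$ is *stable*. Let $r$ be its rank. By [20, Thm. 6.7], its covering radius is at most $\sqrt{3r}$ times the largest isotropic constant of a symmetric convex body in dimension $r$. These constants are uniformly bounded [21]. The Voronoi cell $\mathcal V$ of $L$ is symmetric and has volume one, so
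$$1=\sum_{y\in L}\int_{\mathcal V}e^{-\pi\|y+x\|^2}dx\ge\vartheta(L)\int_{\mathcal V}e^{-\pi\|x\|^2}dx\ge\vartheta(L)\,2^{-O(r)}.$$

For general $L$, choose a nonzero sublattice $L_1$ minimizing $\det^{1/\mathrm{rank}}$. It is a stable lattice scaled by a factor of at least one. The projection $L/L_1$ onto its orthogonal complement again satisfies the hypothesis of (7). A coset has no more Gaussian mass than the lattice itself, so $\vartheta(L)\le\vartheta(L_1)\vartheta(L/L_1)$. Induction gives $\vartheta(L)\le2^{O(m)}$. A ball of radius $\sqrt m$ contains at most $e^{4\pi m}\vartheta(L)$ points, which proves (7).

Now let $\mathcal K$ be the convex hull of $\pm\mathcal S$ and a sufficiently small centered ball. Then $\mathcal T\subset m\mathcal K^\circ$, where $\circ$ denotes the polar. Milman's theorem [22, Ch. 7] gives a centered ellipsoid $\mathcal E$ such that $2^{O(m)}$ translates of $\mathcal E$ cover $\mathcal K$ and $2^{O(m)}$ translates of $\mathcal E^\circ$ cover $\mathcal K^\circ$.

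Let the linear map $A$ send $\mathcal E$ onto the ball of radius $\sqrt m$, and put $L=A\mathbb Z^m$. Both $A\mathcal S\subset L$ and $A^{-\mathsf T}\mathcal T\subset L^*$ are covered by $2^{O(m)}$ balls of that radius.

Let $L_0$ be a sublattice of $L$ of minimum determinant, counting $\{0\}$ as having determinant one. Let $U$ be its span. By minimality, $L/L_0$ satisfies the hypothesis of (7). So does $L_0^*$, because a primitive sublattice $L'\subset L_0^*$ has
$$\det L'=\det(L_0\cap L'^\perp)/\det L_0\ge1.$$

Classify $s$ by the projection of $As$ onto $U^\perp$, which lies in $L/L_0$. Classify $t$ by the projection of $A^{-\mathsf T}t$ onto $U$, which lies in $L_0^*$. By (7) there are $2^{O(m)}$ classes. Within classes, $A(s-s')\in U$ and $A^{-\mathsf T}(t-t')\in U^\perp$, which gives the claim. ∎

**Lemma 7.** *Use the notation of Sec. II-C.*

*(a) If $\mathfrak T$ halts, then for all large $n$ there is $\mathcal S\subset\mathcal A^n$ with $\log|\mathcal S|\ge n(Q\ell-1)$ and $d(\mathbf a',\mathbf a)\ge\delta n$ for all distinct $\mathbf a,\mathbf a'\in\mathcal S$.*

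*(b) Otherwise, every $\mathcal S\subset\mathcal A^n$ with $d(\mathbf a',\mathbf a)\ge-2n$ for all $\mathbf a,\mathbf a'\in\mathcal S$ satisfies*
$$\log|\mathcal S|\le n\big((Q-\tfrac14)\ell+4cJ\big).$$

*Proof:* View a word $\mathbf a$ as $D$ vectors $\mathbf a_\sigma\in\mathbb Z^n$. Then $\Phi=\sum_j\Lambda^j\omega_j$, where
$$\omega_j(\mathbf a,\mathbf a')=\langle\mathbf a_{\sigma_j},\mathbf a'_{\tau_j}\rangle-\langle\mathbf a_{\tau_j},\mathbf a'_{\sigma_j}\rangle .$$

(a) Split the coordinates into blocks of length $n_0$, and set any leftover coordinates to zero. Take all words for which each block of $\mathbf a_\sigma$ lies in $E_\sigma$. The subspaces are elementary, so there are exactly $(2N+1)^{Qn_0\lfloor n/n_0\rfloor}$ such words. Every $\omega_j$ vanishes on pairs of them. Greedy selection gives a subset with minimum Hamming distance at least $\delta n$. By the choice of $\delta$, this loses a factor of at most $2^{n/2}$.

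(b) By antisymmetry, $|\Phi|\le3n$ on $\mathcal S\times\mathcal S$. For $j=J,J-1,\dots,1$, we shrink $\mathcal S$ so that $\omega_j$ vanishes on its differences.

Suppose this has been done for all indices above $j$. Fix $\mathbf a_0$ in the current set, and write $\mathbf w=\mathbf a-\mathbf a_0$. For any two such differences, $|\Phi(\mathbf w,\mathbf w')|\le9n$ and $|\omega_i(\mathbf w,\mathbf w')|\le8N^2n$ for every $i$. Hence
$$\Lambda^j|\omega_j(\mathbf w,\mathbf w')|\le9N^2n\sum_{i=0}^{j-1}\Lambda^i\le\Lambda^jn .$$
Apply Lemma 6 with $m=2n$ to the vectors $(\mathbf w_{\sigma_j},\mathbf w_{\tau_j})$ and $(\mathbf w_{\tau_j},-\mathbf w_{\sigma_j})$. Keep the largest class of the common refinement of the two partitions. It contains a fraction at least $2^{-4cn}$ of the words, and $\omega_j$ vanishes on its differences.

Let $E$ be the span of the differences in the final set. Some $\dim E$ coordinates determine each of its words, so the final set has at most $(2N+1)^{\dim E}$ elements. Define
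$$E_\sigma=\{\mathbf w_\sigma:\mathbf w\in E,\ \mathbf w_{\sigma'}=0\text{ for all }\sigma'<\sigma\}.$$
Then $\sum_\sigma\dim E_\sigma=\dim E$. If $\mathbf w$ and $\mathbf w'$ are as in the definitions of $E_{\sigma_j}$ and $E_{\tau_j}$, then $\mathbf w'_{\sigma_j}=0$, and so
$$0=\omega_j(\mathbf w,\mathbf w')=\langle\mathbf w_{\sigma_j},\mathbf w'_{\tau_j}\rangle.$$
The family therefore has overlap zero. Lemma 2(b) gives $\dim E\le(Q-\frac14)n$. ∎

## Appendix C: Proof of Achievability for Theorem 1

Say that $z^n$ is *close* to $\mathbf a$ if, in all but at most $\rho n$ positions, it has a short letter with first component $a_i$. For such a $z^n$, with short letters $(v_i,f_i)$, every $\mathbf a'$ satisfies
$$\Big|\sum_{i:\,z_i\text{ short}}\big[d(a'_i,v_i)-d(a_i,v_i)\big]-d(\mathbf a',\mathbf a)\Big|\le3\rho n\max|d|=\frac{\delta n}2 .\tag{8}$$

Use a product codebook. Its $a$-part is the set in Lemma 7(a), with a uniformly random permutation applied to the coordinates. Its $u$-part consists of independent uniform words at any rate below $R_0$. The transmitted word has a permutation-invariant law. The relay forwards $Z^n=Y^n$.

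The logarithm of the metric is a sum of a term in the $a$-word and a term in the $u$-word, so the two parts are decoded separately. Since $\eta<\rho$, the output is close to the transmitted $a$-word with probability tending to one. By (8), that word then wins strictly.

The transmitted $u$-word is hit in every position. If there are $n_1$ long outputs, a given competitor is hit in every position with probability $2^{-k(n-n_1+Kn_1)}$. Since $n_1/n\to\eta$ in probability, the union bound proves (1). ∎

## Appendix D: Proof of the Converse for Theorem 1

Suppose $\mathfrak T$ does not halt. Consider schemes with vanishing error probability and rate $R\ge R_0$; lower rates already satisfy (2). Write $X^n=(A^n,U^n)$, and define
$$\Delta=nKk-H(U^n|A^n)\ge0 .$$

*a) The tables have nearly full entropy.* Let $T$ be the type of $X^n$. Given $T$, permutation invariance makes $X^n$ uniform on its type class. Thus $H(X^n|T)\ge nH(X_1|T)-o(n)$, while $H(A^n|T)\le nH(A_1|T)$. Therefore
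$$nH(U_1|A_1,T)\le H(U^n|A^n)+o(n).$$
Since the channel is memoryless,
$$I(X^n;Y^n|A^n)\le H(T)+n(1-\eta)k+n\eta H(U_1|A_1,T)\le nR_0-\eta\Delta+o(n).$$
Also $I(M;Y^n|\mathsf C,A^n)\le I(X^n;Y^n|A^n)$. Fano's inequality gives
$$nR\le H(A^n|\mathsf C)+nR_0-\eta\Delta+o(n).\tag{9}$$
In particular, $\Delta\le n(\log K+1)/\eta\le nK/\eta$ for large $n$.

*b) The relay rarely guesses an unseen entry.* Divide the positions where $Y_i$ is short into three kinds:

- *forwarded*, if $Z_i=Y_i$;
- *guessed*, if $Z_i\ne Y_i$ and $Z_i$ hits $X_i$;
- *missed*, if $Z_i$ does not hit $X_i$.

Let $N_g$ and $N_m$ count the guessed and missed positions. At a guessed position, $Z_i$ identifies an entry of $U_i$ not shown in $Y_i$ and gives its value.

Fix $A^n$, the set of long positions and the set of guessed positions. Since $Z^n$ is a function of $Y^n$, we can specify $U^n$ by giving the entries shown in $Y^n$ and then all other entries except one per guessed position. This leaves at most $2^{nKk-kN_g}$ possibilities. The set of long positions is independent of $X^n$, and the set of guessed positions has entropy at most $n$. Hence
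$$H(U^n|A^n)\le n+nKk-k\,\mathbb EN_g,$$
so that
$$k\,\mathbb EN_g\le\Delta+n\le2nK/\eta .\tag{10}$$

*c) The relay rarely misses.* Let $\tilde Z_i$ equal $Z_i$ if it hits $X_i$, and an erasure otherwise. If decoding is correct, $M$ is the only message with $a$-word $A^n$ whose codeword is hit by every unerased $\tilde Z_i$. Indeed, any other such message would have at least the same metric. Thus $H(M|\mathsf C,A^n,\tilde Z^n)=o(n)$.

Marking each position as long, forwarded, guessed or missed costs $2n$ bits. Given these marks and $A^n$, the letter $\tilde Z_i$ costs $k$ bits if forwarded, nothing if missed, and at most $Kk+1$ bits otherwise. Therefore
$$nR\le n\log K+3n+nR_0-k\,\mathbb EN_m+Kk\,\mathbb EN_g+o(n).$$
Using $R\ge R_0$, $K\ge3$ and (10), we obtain for large $n$
$$k\,\mathbb E(N_m+N_g)\le n(\log K+4)+\frac{2nK(K+1)}\eta\le\frac{4nK^2}\eta\le k\eta n .$$
Counting the long positions too, at most $2\eta n$ positions fail to be forwarded on average. By Markov's inequality, $Z^n$ is close to $A^n$ except with probability at most $2\eta/\rho=1/(2K)$.

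*d) Counting the $a$-words.* For each codebook $\mathsf C$, let $\mathcal S(\mathsf C)$ contain $\mathbf a$ if some message with $a$-word $\mathbf a$ wins at some $z^n$ close to $\mathbf a$. The hits contribute between $0$ and $n$ to the logarithm of the metric. So (8) gives $d(\mathbf a',\mathbf a)\ge-2n$ for all $\mathbf a,\mathbf a'\in\mathcal S(\mathsf C)$, and Lemma 7(b) applies.

Moreover, $A^n\in\mathcal S(\mathsf C)$ except with probability at most $1/(2K)+o(1)$. It follows that
$$H(A^n|\mathsf C)\le n\big((Q-\tfrac14)\ell+4cJ+\tfrac12\big)+o(n).$$
Substituting in (9) proves (2). ∎

## Appendix E: Offsets and Proof of Theorem 5

A fixed composition lets the relay imitate offsets. This is a form of the multi-letter constant-composition argument of [11].

**Lemma 8.** *Let $\mathcal V$ be a set of at most $2^{n_0B}$ labels, with words $z(w)\in\mathcal Z^{n_0}$ and real offsets $o(w)$. Suppose that $\sum_id_0(y_i,z_i(w))+o(w)$ has a unique minimizer $\varphi(y)\in\mathcal V$ for every $y\in\mathcal Y^{n_0}$. Then, for every $P_X$,*
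$$C_{\rm rel}(B)\ge\frac1{n_0}I\big(X^{n_0};\varphi(Y^{n_0})\big).$$

*Proof:* Use $t$ blocks. Take all concatenations of words whose label sequence has one fixed composition, within $O(1/t)$ of the law of $\varphi(Y^{n_0})$. The total offset is the same for all these codewords, so adding it does not change the relay's choice.

By the law of large numbers, some codeword differs from the blockwise labels in $o(t)$ blocks on average. Each wrong label adds a cost between two positive constants. The selected codeword therefore also has $o(t)$ wrong labels on average. By Fano's inequality, the blockwise labels have conditional entropy $o(t)$ given $W$. Now apply (3). ∎

Taking $n_0=1$ proves achievability in Theorem 5.

For the upper bound, let $Y_{-i}$ denote all outputs except the $i$th. The pairs $(X_i,Y_i)$ are independent, so
$$I(X^n;W)=\sum_iI(X_i;W,X^{i-1})\le\sum_iI(X_i;W|Y_{-i}).$$
Fix $Y_{-i}$. Among the codewords with $i$th letter $z$, only one can be selected: the first with minimum cost on the other coordinates. Let $o(z)$ be that cost, or a very large number if there is no such codeword.

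Then $W$ is a function of the minimizer of $d_0(Y_i,z)+o(z)$, with ties resolved by a fixed order on $\mathcal Z$. Since $\mathcal Y$ is finite, a small perturbation of $o$ reproduces this rule without ties. Thus each term in the sum is at most $I(X;\varphi(Y))$ for the best offset quantizer $\varphi$. ∎

## Appendix F: Proof of Achievability for Theorem 3

Use the notation of Sec. III-B and the subspaces of Lemma 2(a). By taking direct sums, assume that $h$ divides $n_0$. Choose the instance with
$$m_\sigma=\lfloor h(1-\dim E_\sigma/n_0)\rfloor+2,$$
which satisfies (4). Use the same subspaces in each copy of $G$. For a block of $n_0$ outputs, let $\mathbf f_j\in\mathbb R^{n_0}$ list their values of $f_j$, and let $\mathbf f=(\mathbf f_j)_j$.

*a) One integer matrix for all primes.* Since $E_j$ is elementary, $E_j^\perp$ has a basis of two kinds of vectors. The first are the unit vectors outside the supports of the basis of $E_j$. The second are signed differences of consecutive coordinates within a support. Each of these vectors uses at most two coordinates, and each coordinate is used at most twice. Their inner products with $s\mathbf f_j$ are integers of modulus at most $2s\log s$.

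There are at most $(m_j-1)n_0/h$ such vectors. Divide them into $n_0/h$ groups of size at most $m_j-1$. Combine each group with weights $1,b,b^2,\dots$, where $b=5s\log s$, to form one row of a matrix $L_j$. For large $s$,
$$b^{m_j-1}\le s^{m_j}<p_j.$$
Hence $L_js\mathbf f_j\bmod p_j$ determines all the inner products, by uniqueness of balanced base-$b$ expansions.

By the Chinese remainder theorem, there is a matrix $L$ with entries in $\{0,\dots,M-1\}$ and $L\equiv L_j\pmod{p_j}$ for every $j$. It has at most $2(h+1)K$ nonzero entries per row and $2K$ per column. The vector $Ly$ determines $(I-P)\mathbf f$, where $P$ is the projection onto $\bigoplus_jE_j$.

*b) The quantizer.* Let $\varphi(y)=(Ly,\lfloor y/N\rfloor)$, with the floor taken coordinatewise. This is the unique minimizer, over labels $(w,t)$, of
$$\|Ly-w\|^2+\big\|y-Nt-\tfrac{N-1}2\mathbf 1\big\|^2 .$$
Up to a term depending only on $y$, this cost is $\|y-z\|^2$ plus an offset, where $z=L^{\mathsf T}w+Nt$.

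The entries of $Ly$ are nonnegative and below $8hK^2MN$, so $z\in\mathcal Z^{n_0}$. The logarithm of the number of labels, divided by $n_0$, is at most $(u/h)\log M+O(1)$, where the constant does not depend on $u$ or $n_0$. By (4),
$$\frac{\log M}h\le\Big(K-kQ+\frac{\epsilon K}2\Big)\log s+\frac{K(K+1)}h .$$
The rate is therefore at most $B$ when $s$ and then $u$ are large, and Lemma 8 applies.

*c) The information rate.* Take $X$ uniform. Then the $Y_i^\circ$ are i.i.d. with law $\tilde\mu$ and independent of $T^{n_0}$. Let $\Theta$ and $\Gamma$ act separately on each letter.

Zero overlap means $P\Gamma P=0$. Hence the estimate
$$(I-P\Theta)\mathbf f=(I+\theta P\Gamma)(I-P)\mathbf f$$
is a function of the measurements. Its error is $P\Theta\mathbf f$. If $f$ had covariance exactly $\Theta^{-1}$, the mean squared error would be $\operatorname{tr}(P\Theta P)=kQn_0$. Under $\tilde\mu$ it is at most $n_0(kQ+\epsilon K)$.

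The conditional means $\phi_{ij}=\mathbb E[f_j(Y_i^\circ)\mid(I-P)\mathbf f]$ therefore satisfy
$$\sum_{i,j}\mathbb E\phi_{ij}^2\ge n_0(v-kQ-\epsilon K).$$
Given $T_i=0$, $J_i=j$ and $S_i$, the measurements have density $1+\kappa S_i\phi_{ij}$ relative to their unconditional law. Since
$$(1+x)\ln(1+x)+(1-x)\ln(1-x)\ge x^2,$$
they carry at least $\kappa^2\mathbb E\phi_{ij}^2/2$ nats about $S_i$.

The label also reveals $T_i$, and $I(X_i;T_i)=\lambda\ln K$. By independence of the inputs,
$$\frac1{n_0}I(X^{n_0};\varphi)\ge\frac1{n_0}\sum_iI(X_i;\varphi)\ge\lambda\ln K+(1-\lambda)\frac{\kappa^2}{2K}(v-kQ-\epsilon K).$$
Since $\lambda v\le\epsilon K$, this proves (5). ∎

## Appendix G: The Structure of Convex Cells

A function on $[N]^n$ has *convex cells* if each fiber is the intersection of $[N]^n$ with a convex set. Lemma 9 associates a large set of residues with each cell and bounds the entropy gained by translating along its differences. Lemma 10 shows that such differences can approximate Gaussian vectors on a large subspace.

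**Lemma 9.** *Let $M\ge3$ be odd and $N=M^u$. Let $\nu$ be a positive law on $\mathbb Z_M$, extended to $\mu$ on $[N]$ uniformly within residue classes. Suppose $\mathbf Y$ has law $P$ on $[N]^n$, with relative entropy $\mathsf D(P\|\mu^n)\le n$, and suppose $W=W(\mathbf Y)$ has convex cells. Put $A=\mathbf Y\bmod M$.*

*For every integer $\ell\ge1$ there are a function $W^*$ of $\mathbf Y$ that determines $W$, and nonempty sets $\mathcal R=\mathcal R(W^*)\subseteq\mathbb Z_M^n$, with the following properties.*

*(a) For a constant $c'$ computable from $M$ and $\ell$ alone,*
$$\mathbb E\ln|\mathcal R|\ge n\ln M-\frac{H(W)+c'n}u .$$

*(b) If a random vector $\Delta$ is always a sum of $\ell$ elements of $\mathcal R-\mathcal R$, then*
$$H(A+\Delta|W^*)-H(A|W^*)\le\mathbb E\ln\frac{\nu^n(A)}{\nu^n(A+\Delta)}+3n .$$

The error $3n$ does not depend on $M$. Using many copies of $G$ will make it negligible.

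*Proof:* Put $q=1+2\ell M^2$ and $W_j=(W,\mathbf Y\bmod q^j)$. The numbers $H(A|W_j)$ are nonincreasing and lie in $[0,n\ln M]$. So some $0\le j<M$ satisfies
$$H(A|W_j)-H(A|W_{j+1})\le n.\tag{11}$$
Let $W^*=W_{j+1}$. Let $\mathcal F\subseteq[N]^n$ be the fiber of $W^*$ containing $\mathbf Y$, and set $\mathcal R=\mathcal F\bmod M$.

(a) From any nonempty subset of $\mathcal F$, keep a largest residue class modulo $M$, and choose a point $y_0$ in it. The map
$$y\mapsto y_0+(y-y_0)/M$$
sends this class injectively into $\mathcal F$, by convexity and because $M$ is coprime to $q$. This step divides the size by at most $|\mathcal R|$ and the sup-norm diameter by at least $M$. Starting from $\mathcal F$, only one point remains after $u$ steps. Hence $|\mathcal F|\le|\mathcal R|^u$, and
$$u\,\mathbb E\ln|\mathcal R|\ge H(\mathbf Y|W^*)\ge H(\mathbf Y)-H(W)-nM\ln q .$$
Since $H(\mathbf Y)\ge n(u-1)\ln M-n$, we may take $c'=1+\ln M+M\ln q$.

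(b) Write $\Delta\equiv\sum_{t=1}^\ell(y_t-y_t')\pmod M$ with $y_t,y_t'\in\mathcal F$. Define
$$w=\frac1q\sum_{t=1}^\ell\big[(y_t-\mathbf Y)+(M-1)(y_t'-\mathbf Y)\big].$$
Then $w\in q^j\mathbb Z^n$ and $w\equiv\Delta\pmod M$. Since $2\ell M\le q$, the point $\mathbf Y+2w$ lies in the convex hull of $\mathcal F$.

Suppose $y$ agrees with $\mathbf Y$ in its value of $W_j$ and in its residues modulo $M$ and modulo $2$. Then $(y+\mathbf Y+2w)/2$ is an integer point with the same value of $W_j$ and with residue $A+\Delta$. Distinct points $y$ give distinct images.

Let $\mathcal N$ be the number of points with this value of $W_j$ and residue $A+\Delta$. The injection shows that
$$\mathbb E\ln\mathcal N\ge H(\mathbf Y|W_j,A,\mathbf Y\bmod2)\ge H(\mathbf Y|W_j,A)-n .$$
Draw $\mathbf Y'$ uniformly from these $\mathcal N$ points. Both $W_j$ and $A+\Delta$ are functions of $\mathbf Y'$, so
$$H(\mathbf Y')=H(W_j,A+\Delta)+\mathbb E\ln\mathcal N\ge H(\mathbf Y)+H(A+\Delta|W_j)-H(A|W_j)-n .$$
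On the other hand,
$$H(\mathbf Y')\le-\mathbb E\ln\mu^n(\mathbf Y'),\qquad H(\mathbf Y)\ge-\mathbb E\ln\mu^n(\mathbf Y)-n .$$
Combining these gives
$$H(A+\Delta|W_j)-H(A|W_j)\le\mathbb E\ln\frac{\nu^n(A)}{\nu^n(A+\Delta)}+2n.$$
Finally, use (11) and $H(A+\Delta|W^*)\le H(A+\Delta|W_j)$. ∎

**Lemma 10.** *Given a rational $\epsilon\in(0,\frac12)$, one can compute $\ell_0$ and $s_0$ such that the following holds for all integers $s\ge s_0$ and $n\ge1$. Let $\mathcal S\subseteq\{0,\dots,s-1\}^n$ be nonempty, and let $\mathcal T$ be the set of integer linear combinations of at most $\ell_0$ elements of $\mathcal S-\mathcal S$. There is a subspace $E\subseteq\mathbb R^n$ with*
$$\dim E\ge\frac{\ln|\mathcal S|}{\ln s}-\epsilon n$$
*such that every centered Gaussian vector $\zeta$ with covariance at most $4P_E$ satisfies*
$$\mathbb E\operatorname{dist}\big(\zeta,\mathcal T/(\epsilon s)\big)^2\le\epsilon^2n .$$

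*Proof:* Put $r_0=s^{1-\epsilon/4}$ and $\eta=\exp(-16/\epsilon)$. Let $\mathcal K$ be the convex hull of $0$ and the vectors
$$\sqrt n\,w/\|w\|,\qquad w\in\mathcal S-\mathcal S,\quad0<\|w\|\le r_0\sqrt n .$$
It is symmetric and lies in the ball of radius $\sqrt n$.

*a) Choosing the subspace.* Let $g$ be standard Gaussian in $\mathbb R^n$. For a constant $\Lambda$ chosen below, define
$$\mathcal H=\{\mathbb E[\psi(g)g^{\mathsf T}]:\ \psi:\mathbb R^n\to\Lambda\mathcal K\text{ measurable}\}.$$
This set is convex and compact, being a linear image of a weakly compact convex subset of $L^2$.

It is also closed under right multiplication by a contraction $U$. To see this, put $g'=U^{\mathsf T}g+(I-U^{\mathsf T}U)^{1/2}g''$, with $g''$ an independent standard Gaussian, and use the function $\mathbb E[\psi(g)|g']$.

Let $H\in\mathcal H$ minimize $\|I-H\|_F$. Form $(HH^{\mathsf T})^{1/2}$ and cap its eigenvalues at one. The result is $H$ times a contraction, and it is no farther from $I$. We may therefore take $H$ symmetric with $0\preceq H\preceq I$.

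First-order optimality gives, for every $H'\in\mathcal H$,
$$\operatorname{tr}\big((I-H)H'\big)\le\operatorname{tr}(H-H^2)\le n/4.$$
Consequently
$$\mathbb E\max_{x\in\mathcal K}\langle g,(I-H)x\rangle\le\frac n{4\Lambda}.\tag{12}$$
Let $E$ be the span of the eigenvectors of $H$ with eigenvalue at least $\frac12$.

*b) Its dimension.* Sudakov's inequality [22, Ch. 5] states that a set $\mathcal B$ with $\mathbb E\sup_{x\in\mathcal B}\langle g,x\rangle=\omega$ is covered by $\exp(O(\omega^2/r^2))$ balls of radius $r$. Choose $\Lambda$ to be a large absolute multiple of $1/\eta$. By (12), the set $(I-H)\mathcal K$ then splits into at most $\exp(n)$ parts of diameter at most $\eta\sqrt n/4$.

By a volume bound, $P_E\mathcal K$ splits into at most $(9/\eta)^{\dim E}$ parts of diameter at most $\eta\sqrt n/2$. Also $\|P_{E^\perp}x\|\le2\|(I-H)x\|$. Hence $\mathcal K$ splits into at most $\exp(4n)\eta^{-\dim E}$ parts of diameter at most $\eta\sqrt n$.

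A subset of $\mathcal S$ of diameter at most $r\sqrt n$, with $r\le r_0$, lies in a translate of $r\mathcal K$. It therefore splits into that many parts of diameter at most $\eta r\sqrt n$.

Start by dividing $\mathcal S$ among at most $(2s^{\epsilon/4})^n$ cubes of side $r_0$. Then apply this splitting $\lceil\ln s/\ln(1/\eta)\rceil$ times. The final parts have diameter at most $\sqrt n$, so each has at most $\big(\sum_{i\in\mathbb Z}\exp(1-i^2)\big)^n\le\exp(2n)$ integer points. Thus
$$\frac{\ln|\mathcal S|}{\ln s}\le\dim E+n\Big(\frac\epsilon4+\frac4{\ln(1/\eta)}+\frac{7+\ln(1/\eta)}{\ln s}\Big).$$
This gives the dimension bound for large $s$.

*c) Gaussian approximation.* In law, $\zeta=Fg$, where $F$ has range in $E$ and norm at most $2$. Then $F=4HU$ for a contraction $U$. So $F=\mathbb E[\psi(g)g^{\mathsf T}]$ for some $\psi$ with values in $4\Lambda\mathcal K$. Taking its odd part, we may assume $\psi$ is odd.

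For $\beta\in(0,1)$, define
$$\psi_\beta(g)=\beta^{-1}\,\mathbb E\big[\psi(\beta g+\sqrt{1-\beta^2}\,g'')\,\big|\,g\big].$$
This operation preserves the linear Hermite term $Fg$ and multiplies each higher odd term by at most $\beta^2$. If $4\Lambda\beta^2\le\epsilon/2$, then $\psi_\beta(g)$ is within $\epsilon\sqrt n/2$ of $Fg$ in $L^2$. Its values lie in $\Lambda'\mathcal K$, where $\Lambda'=4\Lambda/\beta$.

Each point of $\Lambda'\mathcal K$ is the mean of a random generator of that set. Averaging $\ell_0$ independent samples, as in Maurey's argument, shows that some average of $\ell_0$ generators is within $\Lambda'\sqrt{n/\ell_0}$ of the point. Choose $\ell_0$ to make this at most $\epsilon\sqrt n/4$.

Such an average is a real combination of at most $\ell_0$ differences, each of norm at most $r_0\sqrt n$. Rounding its coefficients to multiples of $1/(\epsilon s)$ costs at most $\ell_0r_0\sqrt n/(\epsilon s)$. For large $s$ this is at most $\epsilon\sqrt n/4$. The three errors sum to at most $\epsilon\sqrt n$. ∎

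## Appendix H: Proof of the Converse for Theorem 3

Assume that $\mathfrak T$ does not halt, and fix any instance from Sec. III-B.

### A. An Estimation Bound

**Lemma 11.** *For sufficiently large $s$ and then $u$, the following holds for every $n$. Let $\mathbf Y$ be a random vector in $[N]^n$ whose law has relative entropy at most $n$ with respect to $\mu^n$. Let $W(\mathbf Y)$ have convex cells and at most $2^{nB}$ values. Then*
$$\sum_{i=1}^n\mathbb E\big\|f(Y_i)-\mathbb E[f(Y_i)|W]\big\|^2\ge n(kQ+6\epsilon K).$$

*Proof:* Let $\mathbf e\in\mathbb R^{Kn}$ be the vector of estimation errors. Since $kQ\le K$, we may assume $\mathbb E\|\mathbf e\|^2\le2Kn$. Apply Lemma 9 with $\ell=K\ell_0M$, where $\ell_0$ comes from Lemma 10.

*a) Subspaces in each cell.* Fix a value of $W^*$, and let $\mathcal R_j=\mathcal R\bmod p_j$. By averaging, some translate of $\mathcal R_j$ meets $\{0,\dots,s-1\}^n$ in a set $\mathcal S_j$ of size at least $|\mathcal R_j|(s/p_j)^n$.

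Let $E_j$ be the subspace that Lemma 10 gives for $\mathcal S_j$, and let $E=\bigoplus_jE_j$. Since $|\mathcal R|\le\prod_j|\mathcal R_j|$,
$$\dim E\ge Kn-\epsilon Kn-\frac{n\ln M-\ln|\mathcal R|}{\ln s}.$$
Lemma 9(a) and the choice of $B$ now give, for large $u$,
$$\mathbb E\dim E\ge kQn-3\epsilon Kn.\tag{13}$$

Let $P$ be the projection onto $E$. Put $C=\theta P\Gamma P$ and $F=P+C$. Then
$$\operatorname{tr}C=0,\qquad\|C\|\le\tfrac12,\qquad\operatorname{tr}C^2=\theta^2e,$$
where $e$ is the total overlap in the $k$ copies of $G$. Using $P\Theta P=P-C$, we obtain
$$2\operatorname{tr}F-\operatorname{tr}(F\Theta F)=\dim E+\operatorname{tr}C^2+\operatorname{tr}C^3\ge\dim E+\tfrac12\theta^2e .$$
Lemma 2(b), summed over the copies, gives
$$\tfrac12\theta^2e\ge\frac{\dim E-k(Q-\frac14)n}{48D^3}.$$
Take expectations, and use (13) and $k/(192D^3)\ge20\epsilon K$. This yields
$$\mathbb E\big[2\operatorname{tr}F-\operatorname{tr}(F\Theta F)\big]\ge kQn+16\epsilon Kn.\tag{14}$$

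*b) A test signal.* Let $g\in\mathbb R^{Kn}$ be standard Gaussian and independent of $\mathbf Y$. Given $W^*$, the block $(Fg)_j$ is Gaussian with covariance at most $4P_{E_j}$.

Let $\mathcal T_j$ be the set in Lemma 10, and let $\xi_j$ be a nearest point to $(Fg)_j$ in $\mathcal T_j/(\epsilon s)$. This set is symmetric, so we can choose $\xi=(\xi_j)_j$ to be odd in $g$. We have
$$\mathbb E\|\xi-Fg\|^2\le\epsilon^2Kn,\qquad\mathbb E\|\xi\|^2\le4Kn.\tag{15}$$

Define $\Delta\in\mathbb Z_M^n$ by $\Delta\equiv\epsilon s\xi_j\pmod{p_j}$ for every $j$. Each element of $\mathcal S_j-\mathcal S_j$ is congruent modulo $p_j$ to an element of $\mathcal R-\mathcal R$. Choosing coefficients by the Chinese remainder theorem expresses $\Delta$ as an integer combination of $K\ell_0$ such elements. Reducing these coefficients modulo $M$ expresses it as a sum of $\ell$ of them. So Lemma 9(b) applies.

*c) An upper bound on information.* Let $\mathbb G$ be the centered Gaussian measure on $\mathbb R^{Kn}$ with precision $\Theta$ in each letter. The Cauchy–Schwarz inequality gives
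$$\mathbb G(\mathcal B+x)\,\mathbb G(\mathcal B-x)\ge\exp(-\langle x,\Theta x\rangle)\,\mathbb G(\mathcal B)^2$$
for every measurable $\mathcal B$. The value $\nu^n(a)$ is the $\mathbb G$-measure of a set, and adding $\Delta$ to $a$ translates that set by $\epsilon\xi$. Since $\xi$ is symmetric given $\mathbf Y$,
$$\mathbb E\ln\frac{\nu^n(A)}{\nu^n(A+\Delta)}\le\frac{\epsilon^2}2\,\mathbb E\langle\xi,\Theta\xi\rangle .$$
The left side of Lemma 9(b) equals $I(g;A+\Delta|W^*)$, because $\Delta$ is a function of $(g,W^*)$ and $g$ is independent of $\mathbf Y$.

Put $O=\mathbf e+\epsilon\xi$. The pair $(W^*,A+\Delta)$ determines each coordinate $O_{ij}$ modulo $p_j/s$. To recover $O_{ij}$, it suffices to know in addition the nearest integer to $sO_{ij}/p_j$. This integer has modulus at most $2|O_{ij}|/s$, since $p_j\ge s^2$.

As $\mathbb E\|O\|^2\le3Kn$, these $Kn$ integers have average second moment at most $12/s^2$. The maximum entropy of an integer variable under a second-moment constraint is concave in the constraint and tends to zero with it. Their joint entropy is therefore at most $n$ for large $s$. Hence
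$$I(g;O|W^*)\le\frac{\epsilon^2}2\,\mathbb E\langle\xi,\Theta\xi\rangle+4n.\tag{16}$$

*d) A lower bound on information.* The relative entropy of a law with respect to the standard Gaussian is at least half the squared norm of its mean. Thus
$$I(g;O|W^*)\ge\tfrac12\mathbb E\big\|\mathbb E[g|O,W^*]\big\|^2\ge\epsilon\,\mathbb E\langle g,O\rangle-\frac{\epsilon^2}2\mathbb E\|O\|^2 .$$
Both $g$ and $\xi$ have mean zero given $\mathbf Y$, so their cross terms with $\mathbf e$ vanish. Comparing with (16) gives
$$\mathbb E\|\mathbf e\|^2\ge2\,\mathbb E\langle g,\xi\rangle-\mathbb E\langle\xi,\Theta\xi\rangle-\epsilon^2\mathbb E\|\xi\|^2-\frac{8n}{\epsilon^2}.$$

By (15) and $\|F\|,\|\Theta\|\le\frac32$, replacing $\xi$ by $Fg$ in the first two terms costs at most $2\epsilon Kn$ and $\frac{21}4\epsilon Kn$, respectively. The last two terms cost at most $2\epsilon Kn$ and $\frac12\epsilon Kn$, the latter by the choice of $k$. So
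$$\mathbb E\|\mathbf e\|^2\ge\mathbb E\big[2\operatorname{tr}F-\operatorname{tr}(F\Theta F)\big]-10\epsilon Kn .$$
Together with (14), this proves the lemma. ∎

### B. From Estimation to Capacity

Fix $P_X$, a blocklength $n$ and any real relay codebook of size at most $2^{nB}$. With the smallest-index rule, each Euclidean cell is an intersection of open or closed half-spaces. For fixed $T^n$, the map from $(Y_i^\circ)_i$ to $W$ therefore has convex cells.

The inputs are independent given $T^n$, so
$$I(X^n;W)\le n\lambda H(J)+\sum_iI(X_i;W|X_{-i},T^n).\tag{17}$$

Fix a possible pair $(x^n,t^n)$, and let $P$ be the conditional law of $(Y_i^\circ)_i$. It is a product law, and each factor is at most $\frac54\cdot\frac32\mu\le2\mu$. Hence $\mathsf D(P\|\mu^n)\le n$, and Lemma 11 applies.

Let $P^{(i)}$ be $P$ with its $i$th factor replaced by $\tilde\mu$. Write $\mathbb E^{(i)}$ for its expectation, and define
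$$\phi_i(W)=\mathbb E^{(i)}[f(Y_i^\circ)|W].$$
Neither $P^{(i)}$ nor $\phi_i$ depends on $x_i$. Since $P\le(1+\kappa\log s)P^{(i)}$,
$$\mathbb E_P\|f(Y_i^\circ)-\phi_i\|^2\le v-\mathbb E^{(i)}\|\phi_i\|^2+\kappa v\log s .$$
Summing over $i$ and using Lemma 11 gives
$$\sum_i\mathbb E^{(i)}\|\phi_i\|^2\le n(v-kQ-6\epsilon K+\kappa v\log s).\tag{18}$$

Now consider the $i$th term in (17), conditioned on $(x_{-i},t^n)$. It vanishes if $t_i\ne0$. If $t_i=0$, then $X_i$ has law $P_X$. Given $X_i=(j,b)$, the law of $W$ has density $1+\kappa b\phi_{ij}$ relative to its law under $P^{(i)}$.

Mutual information is at most the average relative entropy to any fixed reference law. Also $\mathbb E^{(i)}\phi_{ij}=0$, $|\phi_{ij}|\le\log s$, and
$$(1+x)\ln(1+x)\le x+\tfrac12x^2+|x|^3\qquad\text{for }|x|\le\tfrac12.$$
In both cases, the term is therefore at most
$$\frac{\kappa^2}2\sum_jP_J(j)\,\mathbb E^{(i)}\phi_{ij}^2+(\kappa\log s)^3 .$$

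Let $\chi$ be the $\ell_1$ distance between $P_J$ and the uniform law. The last sum is at most $\mathbb E^{(i)}\|\phi_i\|^2/K+\chi\log^2s$. Pinsker's inequality gives $H(J)\le\ln K-\chi^2/2$. Average (18) over $(X^n,T^n)$ and substitute in (17) to obtain
$$\frac1nI(X^n;W)\le\lambda\ln K+\frac{\kappa^2}{2K}(v-kQ-6\epsilon K)+\frac{\kappa^2\chi\log^2s-\lambda\chi^2}2+3(\kappa\log s)^3 .$$
The term involving $\chi$ is at most $\kappa^4\log^4s/(8\lambda)$. The resulting bound is independent of $n$, $P_X$ and the relay codebook. By (3), it proves (6) and completes the proof of Theorem 3. ∎
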